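\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\title{Occupation Bounds for Suboptimal Dividend Control\\ by Variation of Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study a Brownian surplus process with constant volatility whose drift is only known to lie in a given interval. Eisenberg and Kr\"uhner found a sharp bound for its expected discounted local time before ruin, and used the resulting occupation bound to measure how far a dividend strategy is from being optimal.

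We give a simpler proof of their theorem. The occupation bound follows from variation of constants and one application of the classical It\^o formula, and the local time bound then follows from Fatou's lemma. The argument also covers drifts which are bounded only from above. As an application we derive, in corrected form, their error estimates under exponential utility for the maximal payout rate and for constant barriers. An example shows that one factor in the preprint version of the first estimate has to be omitted.

\medskip\noindent
\textbf{Key words:} occupation bound, local time, variation of constants, dividends, exponential utility.

\noindent
\textit{2020 Mathematics Subject Classification:} Primary 60J55; Secondary 93E20, 91G05.
\end{abstract}

\section{Introduction}
An insurer who pays dividends rewards its shareholders and, at the same time, moves closer to ruin. The search for the right balance goes back to de Finetti \cite{defin}; for an overview see Avanzi \cite{avanzi} or Albrecher and Thonhauser \cite{alth}.

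Shreve, Lehoczky and Gaver \cite{shreve} treated diffusion models, and Asmussen and Taksar \cite{astak} showed that a constant barrier maximises the expected discounted dividends of a Brownian motion with drift. Grandits et al.\ \cite{ghsz} applied an exponential utility function to the accumulated discounted dividends. The problem then depends on time and becomes much harder.

For bounded dividend rates, Eisenberg and Kr\"uhner \cite{ek,ek23} proposed to estimate the loss caused by a given strategy without solving the problem. Their method rests on one theorem, \cite[Theorem A.1]{ek}. It bounds the expected discounted local time and occupation before ruin by an explicit kernel $f(x,y)$, for every It\^o process with volatility $\sigma>0$ and drift in $[a,b]$.

Their proof follows the control approach of Ba\~nos and Kr\"uhner \cite{bakr}. The function $f(\cdot,y)$ has a kink at $y$. One computes its second derivative as a measure and checks a Hamilton--Jacobi--Bellman equation on either side of the kink. The It\^o--Tanaka formula, with three cases for the behaviour at infinity, gives the local time of a bang-bang diffusion, and a verification argument shows that this diffusion is extremal. For a related problem on the whole line, Kr\"uhner and Xu \cite[Lemmas 2.1 and 2.2]{kx} obtain the upper bound without an extremal process. They too analyse the kink, apply the It\^o--Tanaka formula and pass from local times to occupation times.

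In this paper, we integrate the kernel against a continuous function $\psi\ge0$ \emph{before} differentiating it. The result is a $\mathcal C^2$ function $Pu+Qv$, where $u$ and $v$ are supersolutions for every drift in $[a,b]$ and the coefficients $P,Q$ are non-negative. Variation of constants shows that it is a supersolution with source $\psi$, and the classical It\^o formula gives the occupation bound. The proof involves no kink, no It\^o--Tanaka formula, no auxiliary control problem and no distinction of cases. Local time is needed only for the assertion which mentions it, and the applications to dividends do not use it at all.

The ingredients are classical. For $a=b$ our calculation is the usual construction of the Green function of a diffusion, cf.\ \cite[Part I, Chapter II]{bs}. Estimating occupation times by applying It\^o's formula to a supersolution is the idea behind Krylov's estimates \cite[Chapter 2]{krylov}. The kernel, and its use for dividends, are due to \cite{ek}. What we add is the observation that the Green function calculation yields their theorem when $u$ and $v$ solve two different equations. All statement numbers and comments below refer to the 2018 preprint \cite{ek}; we make no claim about the wording of the journal version \cite{ek23}.

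Section \ref{s:mot} recalls why occupation bounds are needed. Section \ref{s:occ}, which can be read on its own, contains the new proof and shows that the bound is attained. Sections \ref{s:max} and \ref{s:bar} deal with the maximal rate and with constant barriers, and Section \ref{s:ex} shows that our correction of the estimate for the maximal rate is necessary. The appendix removes the lower bound on the drift.

\section{Motivation}\label{s:mot}
Throughout, $W$ is a standard Brownian motion with respect to a filtration satisfying the usual conditions, and $\sigma>0$. Let $\mu\in\R$ and $\xi,\gamma,\delta>0$. A strategy is a progressively measurable process $C$ with values in $[0,\xi]$. Started from $x\ge0$ at time $t$, the surplus and its ruin time are
\[
X^C_s=x+\int_t^s(\mu-C_r)\md r+\sigma(W_s-W_t),\qquad \tau^C=\inf\{s\ge t: X^C_s=0\}.
\]
With $U(z)=(1-e^{-\gamma z})/\gamma$, the return function and the value function are
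\[
V^C(t,x)=\E\Big[U\Big(\int_t^{\tau^C}e^{-\delta s}C_s\md s\Big)\Big],\qquad V=\sup_C V^C .
\]
For a function $H$ on $\R_+^2$ and $c\in[0,\xi]$ put
\[
\cR^cH:=H_t+\mu H_x+\frac{\sigma^2}2H_{xx}+c\big(-H_x+e^{-\delta t}(1-\gamma H)\big).
\]
The following identity underlies the estimates of \cite{ek}.

\begin{Lem}\label{l:id}
Let $H\in\mathcal C^{1,2}(\R_+^2)$ with $H(\cdot,0)=0$. Assume that $|H|$, $|H_x|$ and $|\cR^cH|$, $c\in[0,\xi]$, are bounded by a constant multiple of $e^{-\delta t}$. Then every strategy $C$ satisfies
\begin{equation}\label{id}
V^C(t,x)-H(t,x)=\E\Big[\int_t^{\tau^C}\Gamma_s\,(\cR^{C_s}H)(s,X^C_s)\md s\Big],
\end{equation}
where $\Gamma_s:=\exp\big(-\gamma\int_t^se^{-\delta r}C_r\md r\big)\in(0,1]$.
\end{Lem}
\begin{proof}
By It\^o's formula, the process $(1-\Gamma_s)/\gamma+\Gamma_sH(s,X^C_s)$ has the differential $\Gamma_s\cR^{C_s}H\md s+\sigma\Gamma_sH_x\md W_s$ before ruin. Stop at $T\wedge\tau^C$, take expectations and let $T\to\infty$, using dominated convergence.
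\end{proof}

To estimate $V-H$, we must bound the right-hand side of \eqref{id} knowing only that the drift of $X^C$ lies in $[\mu-\xi,\mu]$.

\section{The Occupation Bound}\label{s:occ}
\subsection{The theorem and its proof}
Let $a\le b$ be real numbers and $x\ge0$. In this section we allow $\delta\ge0$. Consider
\[
X_t=x+\int_0^tm_s\md s+\sigma W_t,\qquad \tau:=\inf\{t\ge0:X_t=0\},
\]
where $m$ is progressively measurable with values in $[a,b]$. Let $L^y_t$ be the local time of $X$. We only use that it is an occupation density: it has a version, continuous and non-decreasing in $t$ and right-continuous in $y$, such that almost surely
\begin{equation}\label{lt}
\sigma^2\int_0^t\psi(X_s)\md s=\int_\R\psi(z)L^z_t\md z
\end{equation}
for all $t\ge0$ and all Borel $\psi\ge0$, see \cite[Corollary VI.1.6 and Theorem VI.1.7]{ry}.

Write $\cL_cg:=\frac{\sigma^2}2g''+cg'-\delta g$ and
\[
\alpha:=\frac{a+\sqrt{a^2+2\delta\sigma^2}}{\sigma^2},\qquad
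\beta_\pm:=\frac{-b\pm\sqrt{b^2+2\delta\sigma^2}}{\sigma^2},
\]
so that $\alpha\ge0$ and $\beta_-\le0\le\beta_+$. Define on $\R_+$
\[
u(x):=\frac{e^{\beta_+x}-e^{\beta_-x}}{\beta_+-\beta_-},\qquad v(x):=e^{-\alpha x},
\]
where $u(x):=x$ if $b=\delta=0$. These functions are non-negative, and $\cL_bu=0=\cL_av$ and $u'>0\ge v'$. Consequently,
\begin{equation}\label{super}
\cL_cu=(c-b)u'\le0,\qquad \cL_cv=(c-a)v'\le0\qquad\text{for all }c\in[a,b].
\end{equation}
Finally, let $\omega:=\frac{\sigma^2}2(u'v-uv')>0$ and
\begin{equation}\label{f}
f(x,y):=\frac{u(x\wedge y)\,v(x\vee y)}{\omega(y)}
=\frac{2\big(e^{\beta_+(x\wedge y)}-e^{\beta_-(x\wedge y)}\big)e^{-\alpha(x-y)^+}}
{\sigma^2\big((\beta_++\alpha)e^{\beta_+y}-(\beta_-+\alpha)e^{\beta_-y}\big)} .
\end{equation}
The second expression is the one given in \cite{ek}. The first also makes sense for $b=\delta=0$.

\begin{Thm}[Eisenberg and Kr\"uhner]\label{t:main}
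For every Borel function $\psi:\R_+\to\R_+$ and every $y\ge0$,
\begin{align}
\E\Big[\int_0^\tau e^{-\delta s}\psi(X_s)\md s\Big]&\le\int_0^\infty f(x,z)\psi(z)\md z,\label{occ}\\
\E\Big[\int_0^\tau e^{-\delta s}\md L^y_s\Big]&\le\sigma^2f(x,y).\label{loc}
\end{align}
\end{Thm}

We precede the proof by the only calculation which it requires.

\begin{Lem}\label{l:voc}
Let $\psi:\R_+\to\R_+$ be continuous with compact support. Then the function $w:=\int_0^\infty f(\cdot,z)\psi(z)\md z$ is non-negative and $\mathcal C^2$, its derivative is bounded, and $\cL_cw\le-\psi$ for all $c\in[a,b]$.
\end{Lem}
\begin{proof}
By \eqref{f} we have $w=Pu+Qv$, where
\[
P(x):=\int_x^\infty\frac{v\psi}{\omega}\md z\ge0,\qquad Q(x):=\int_0^x\frac{u\psi}{\omega}\md z\ge0 .
\]
These coefficients satisfy $P'u+Q'v=0$ and $\frac{\sigma^2}2(P'u'+Q'v')=-\psi$. The first relation gives $w'=Pu'+Qv'$, which is $\mathcal C^1$, and is bounded because $P$ has compact support. The second relation and \eqref{super} give
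\begin{equation}\label{key}
\cL_cw=-\psi+P\,\cL_cu+Q\,\cL_cv\le-\psi,
\end{equation}
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $\psi$ and $w$ be as in the lemma, $T>0$ and $S:=T\wedge\tau$. It\^o's formula reads
\begin{equation}\label{ito}
e^{-\delta S}w(X_S)=w(x)+\int_0^Se^{-\delta s}(\cL_{m_s}w)(X_s)\md s+\sigma\int_0^Se^{-\delta s}w'(X_s)\md W_s .
\end{equation}
The left-hand side is non-negative, $\cL_{m_s}w\le-\psi$, and the last term has mean zero. Hence $\E[\int_0^Se^{-\delta s}\psi(X_s)\md s]\le w(x)$, and $T\to\infty$ proves \eqref{occ} for such $\psi$. The two sides of \eqref{occ} are therefore integrals against locally finite measures on $\R_+$. The inequality between these measures passes to open sets by monotone convergence and to Borel sets by outer regularity. This proves \eqref{occ}.

Now let $\psi_\varepsilon$ be a continuous probability density supported in $[y,y+\varepsilon]$. By \eqref{lt}, almost surely $\sigma^2\int_0^t\psi_\varepsilon(X_s)\md s\to L_t^y$ for all $t$ as $\varepsilon\downarrow0$. The corresponding measures on $[0,S]$ converge weakly, so
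\begin{equation}\label{J}
J_\varepsilon:=\int_0^Se^{-\delta s}\psi_\varepsilon(X_s)\md s\longrightarrow\frac1{\sigma^2}\int_0^Se^{-\delta s}\md L^y_s\qquad\text{a.s.}
\end{equation}
By \eqref{occ} and the continuity of $f$ we have $\limsup_{\varepsilon\downarrow0}\E[J_\varepsilon]\le f(x,y)$. Fatou's lemma and $T\to\infty$ give \eqref{loc}.
\end{proof}

\subsection{Could the bound be improved?}
The proof above did not need an extremal process, but \eqref{super} and \eqref{key} identify one: nothing is lost if the drift is $b$ where $P>0$ and $a$ where $Q>0$. This recovers the equality case found in \cite[Appendix A]{ek}.

\begin{Prop}\label{p:sharp}
If $m_s=b\one_{\{X_s\le y\}}+a\one_{\{X_s>y\}}$, then equality holds in \eqref{loc}.
\end{Prop}
\begin{proof}
Assume first that $\delta>0$, and let $w_\varepsilon=P_\varepsilon u+Q_\varepsilon v$ belong to $\psi_\varepsilon$, $\varepsilon\le1$. The coefficients are bounded uniformly in $\varepsilon$. Moreover, $P_\varepsilon=0$ on $[y+\varepsilon,\infty)$ and $Q_\varepsilon=0$ on $[0,y]$. By \eqref{super} and \eqref{key} there is a constant $K$, independent of $\varepsilon$, such that
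\[
|w_\varepsilon|+|w_\varepsilon'|\le K,\qquad
|(\cL_{m_s}w_\varepsilon+\psi_\varepsilon)(X_s)|\le K\one_{[y,y+\varepsilon]}(X_s)\quad\text{for }s\le\tau.
\]
Thus \eqref{ito} shows that $(J_\varepsilon)$ is bounded in $L^2$ for fixed $T$, and \eqref{J} holds in $L^1$. Since $w_\varepsilon(0)=0$, it also follows from \eqref{ito} and \eqref{occ} that
\[
\E[J_\varepsilon]\ge w_\varepsilon(x)-Ke^{-\delta T}-K\int_y^{y+\varepsilon}f(x,z)\md z .
\]
Letting $\varepsilon\downarrow0$ and then $T\to\infty$ gives the reverse of \eqref{loc}. The case $\delta=0$ follows by monotone convergence, because $m$ does not depend on $\delta$ and $f$ is continuous in $\delta\ge0$.
\end{proof}

By Girsanov's theorem, a process with this drift exists on a suitable probability space. Hence the constant in \eqref{loc} is best possible.

\section{Goodness of the Maximal Rate}\label{s:max}
We return to the dividend problem, so $\delta>0$. Put $\Delta:=\xi\gamma/\delta$, $\eta_0:=0$ and, for $n\ge1$,
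\[
\eta_n:=\frac{\xi-\mu-\sqrt{(\xi-\mu)^2+2n\delta\sigma^2}}{\sigma^2},\qquad
\theta_n,\zeta_n:=\frac{-\mu\pm\sqrt{\mu^2+2n\delta\sigma^2}}{\sigma^2}.
\]
Let $f_n$ be the kernel \eqref{f} for $[a,b]=[\mu-\xi,\mu]$ and the discount rate $n\delta$, that is, for $(\alpha,\beta_+,\beta_-)=(-\eta_n,\theta_n,\zeta_n)$. For every strategy and every Borel $\psi\ge0$, \eqref{occ} gives
\begin{equation}\label{occn}
\E\Big[\int_t^{\tau^C}\Gamma_se^{-\delta ns}\psi(X^C_s)\md s\Big]\le e^{-\delta nt}\int_0^\infty\psi(y)f_n(x,y)\md y .
\end{equation}
We denote by $V^\xi$ the return function of the constant strategy $\xi$, and define
\[
g_n(y):=\frac{-\xi\eta_{n+1}}{\delta(n+1)}e^{\eta_{n+1}y}-e^{\eta_ny},\qquad
\pi_n(t):=e^{-\Delta e^{-\delta t}}\frac{(\Delta e^{-\delta t})^n}{n!},\qquad n\ge0 .
\]

\begin{Prop}\label{p:max}
For all $t,x\ge0$,
\begin{equation}\label{good}
V(t,x)\le V^\xi(t,x)+\xi\sum_{n=0}^\infty e^{-\delta(n+1)t}\frac{\Delta^n}{n!}\int_0^\infty g_n(y)^+f_{n+1}(x,y)\md y .
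\end{equation}
Moreover, $V=V^\xi$ on $\R_+^2$ if and only if $2\mu\xi\le\delta\sigma^2$.
\end{Prop}
\begin{proof}
Consider
\begin{equation}\label{vxi}
H(t,x):=\frac1\gamma\sum_{n=0}^\infty\pi_n(t)\big(1-e^{\eta_nx}\big).
\end{equation}
Since $|\eta_n|=O(\sqrt n)$, we may differentiate term by term, and the $g_n$ are uniformly bounded. The operator $\partial_t+(\mu-\xi)\partial_x+\frac{\sigma^2}2\partial_x^2$ annihilates each $e^{-\delta nt+\eta_nx}$, so it maps $1-\gamma H$ to $\gamma\xi e^{-\delta t}(1-\gamma H)$. This means that $\cR^\xi H=0$. Using $\pi_{n+1}=\pi_n\Delta e^{-\delta t}/(n+1)$, we obtain
\begin{equation}\label{res}
\cR^cH(t,x)=(\xi-c)e^{-\delta t}\sum_{n=0}^\infty\pi_n(t)g_n(x).
\end{equation}
Lemma \ref{l:id} applies, and the choice $C\equiv\xi$ shows that $H=V^\xi$. The right-hand side of \eqref{res} is at most $\xi\sum_ne^{-\delta(n+1)t}\frac{\Delta^n}{n!}g_n(x)^+$, so \eqref{id} and \eqref{occn} give \eqref{good}.

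For $n\ge1$, the number $\eta_n$ is the negative root of $\frac{\sigma^2}2z^2+(\mu-\xi)z-\delta n$. At $z=-\delta n/\xi$ this polynomial equals $\frac{\delta n}{2\xi^2}(n\delta\sigma^2-2\mu\xi)$. Hence $-\xi\eta_n\le\delta n$ if and only if $2\mu\xi\le n\delta\sigma^2$.

If $2\mu\xi\le\delta\sigma^2$, then $g_n\le0$ for all $n$, because $\eta_{n+1}\le\eta_n$, and \eqref{good} gives $V=V^\xi$. Otherwise $g_0(0)>0$. As $\pi_0(t)\to1$ for $t\to\infty$, the sum in \eqref{res} is then positive on a ball in $(0,\infty)^2$, with centre $(t,x)$ say. Let $C$ pay nothing until $(s,X_s^C)$ leaves this ball, and $\xi$ afterwards. Then \eqref{id} gives $V^C(t,x)>V^\xi(t,x)$.
\end{proof}

\begin{Rem}\label{r:factor}
The optimality criterion is \cite[Proposition 3.2]{ek}. In \cite[Proposition 3.3]{ek} the error term of \eqref{good} carries the additional factor $e^{-\Delta e^{-\delta t}}$. It arises there from bounding $e^{-\Delta e^{-\delta s}}$, $s\ge t$, by its value at $s=t$, although this function increases in $s$. Section \ref{s:ex} shows that the estimate with this factor can fail.
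\end{Rem}

\section{Goodness of a Constant Barrier}\label{s:bar}
Fix $q\ge0$ and an integer $N\ge1$. Let $V^{[q]}$ be the return function of $C_s=\xi\one_{\{X^C_s>q\}}$. This strategy is well defined, since a one-dimensional equation with bounded measurable drift and constant volatility $\sigma>0$ has a unique strong solution \cite{zvonkin}.

The approximation of $V^{[q]}$ introduced in \cite[Section 4]{ek} can be written as follows. Start from the constant function $h_0:=A_{0,0}:=-1/\gamma$. For $n\ge1$ set $A_{n,k}:=-\Delta A_{n-1,k}/(n-k)$, $0\le k<n$, and
\[
h_n(x):=\begin{cases}B_n\big(e^{\theta_nx}-e^{\zeta_nx}\big),&x\le q,\\[2pt]
\sum_{k=0}^nA_{n,k}e^{\eta_k(x-q)},&x\ge q.\end{cases}
\]
Here $A_{n,n}$ and $B_n$ are chosen so that the two expressions and their first derivatives agree at $q$. This linear system has a unique solution, because its determinant is a non-zero multiple of the number $\omega(q)$ belonging to $f_n$. Put
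\begin{align*}
V^N(t,x)&:=\sum_{n=1}^Ne^{-\delta nt}h_n(x),\qquad p_n:=\one_{\{n\le N\}}h_n'+\gamma h_{n-1},\\
E_N(t,x)&:=\gamma\xi e^{-\delta(N+1)t}\int_q^\infty|h_N(y)|f_{N+1}(x,y)\md y .
\end{align*}

\begin{Prop}\label{p:bar}
For all $t,x\ge0$ we have $|V^{[q]}(t,x)-V^N(t,x)|\le E_N(t,x)$ and
\begin{align*}
V(t,x)&\le V^N(t,x)+E_N(t,x)\\
&\quad+\xi\sum_{n=1}^{N+1}e^{-\delta nt}\Big[\int_q^\infty p_n(y)^+f_n(x,y)\md y+\int_0^q\big(-p_n(y)\big)^+f_n(x,y)\md y\Big].
\end{align*}
\end{Prop}
\begin{proof}
Each $h_n$ is $\mathcal C^1$, and $h_n''$ is bounded and continuous off $q$. By \eqref{occn}, the surplus spends zero time at $q$ before ruin. Therefore It\^o's formula extends to $h_n$ by mollification and dominated convergence, and \eqref{id} holds for $H=V^N$.

By the choice of the coefficients, for $n\ge1$,
\[
\tfrac{\sigma^2}2h_n''+\mu h_n'-\delta nh_n=0\ \text{ on }(0,q),\qquad
\tfrac{\sigma^2}2h_n''+(\mu-\xi)h_n'-\delta nh_n=\gamma\xi h_{n-1}\ \text{ on }(q,\infty).
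\]
Also $-V^N_x+e^{-\delta t}(1-\gamma V^N)=-\sum_{n=1}^{N+1}e^{-\delta nt}p_n$. For $y\ne q$ it follows that
\[
\cR^cV^N(t,y)=\big(\xi\one_{\{y>q\}}-c\big)\sum_{n=1}^{N+1}e^{-\delta nt}p_n(y)-\gamma\xi e^{-\delta(N+1)t}h_N(y)\one_{\{y>q\}} .
\]
The first factor vanishes for the barrier strategy. For any strategy it lies in $[0,\xi]$ above $q$ and in $[-\xi,0]$ below $q$. Both claims now follow from \eqref{id} and \eqref{occn}.
\end{proof}

\begin{Rem}
Since $|h_N(y)|\le\sum_k|A_{N,k}|e^{\eta_k(y-q)}$ for $y\ge q$, this gives \cite[Proposition 4.2 and Lemma 4.3]{ek}, with the indices in the integral over $(0,q)$ corrected. There the undifferentiated term must have index $n-1$, and the derivative is absent for $n=N+1$.
\end{Rem}

\section{Example}\label{s:ex}
With the factor from Remark \ref{r:factor}, the estimate \eqref{good} at $t=0$ would read
\begin{equation}\label{false}
V(0,x)-V^\xi(0,x)\le\xi\sum_{n=0}^\infty\pi_n(0)\int_0^\infty g_n(y)^+f_{n+1}(x,y)\md y=:M_\delta(x).
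\end{equation}
We show that this fails for $\mu=\sigma^2=2$, $\xi=9$, $\gamma=8/9$, $x=1/10$ and small $\delta$. Here
\[
\eta_n=\tfrac12\big(7-\sqrt{49+4\delta n}\big),\qquad \theta_n,\zeta_n=-1\pm\sqrt{1+\delta n}.
\]
The weights $\pi_n(0)$ form the Poisson distribution with mean $8/\delta$. For each $r>0$, the total weight of the indices with $|\delta n-8|>r$ is exponentially small in $1/\delta$. Moreover,
\[
g_n^+\le9/7,\qquad f_n(x,y)\le\theta_n^{-1}e^{-\theta_n(y-x)^+},
\]
so every integral in \eqref{false} is at most $\frac97(x\theta_1^{-1}+\theta_1^{-2})=O(\delta^{-2})$. These indices therefore do not contribute in the limit. If $\delta\to0$ and $\delta n\to8$, then $(\eta_n,\theta_n,\zeta_n)\to(-1,2,-4)$ and $\gamma\xi g_n(y)\to e^{-y}$. Dominated convergence gives
\[
\lim_{\delta\downarrow0}\gamma M_\delta(x)
=\int_0^\infty e^{-y}\,\frac{\big(e^{2(x\wedge y)}-e^{-4(x\wedge y)}\big)e^{-(x-y)^+}}{3e^{2y}+3e^{-4y}}\md y
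\le\frac{e^{2x}-e^{-4x}}9<0.07 .
\]
On the other hand, \eqref{vxi} with $\xi$ replaced by $c\in(0,\xi]$ is the return function $V^c$ of the constant rate $c$. The same concentration of the Poisson weights shows that $\gamma V^c(0,x)\to1-e^{\kappa(c)x}$, where $\kappa(c)$ is the negative root of $z^2+(2-c)z-\gamma c$. We have $\kappa(9)=-1$, and $\kappa(c)\to-2$ as $c\downarrow0$. Since $V\ge V^c$ for every $c$,
\[
\liminf_{\delta\downarrow0}\gamma\big(V(0,x)-V^\xi(0,x)\big)\ge e^{-x}-e^{-2x}>0.08 .
\]
Thus \eqref{false} is violated for all sufficiently small $\delta$.

\appendix
\section{Drift without a Lower Bound}
The argument of Section \ref{s:occ} also proves \cite[Theorem B.1]{ek} directly, without letting $a\to-\infty$. Let $b\in\R$, $\delta\ge0$, $x\ge0$ and
\[
X_t=x+bt+\sigma W_t-D_t,\qquad\tau:=\inf\{t\ge0:X_t\le0\},
\]
where $D$ is adapted, right-continuous and non-decreasing with $D_0=0$. For a semimartingale whose jumps are summable on bounded intervals, the local time still has a version which is continuous in time and right-continuous in space, and it is the occupation density with respect to the continuous part of the quadratic variation \cite[Section IV.7]{protter}. So \eqref{lt} remains valid.

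\begin{Thm}
In this setting \eqref{occ} and \eqref{loc} hold with $\alpha=0$ in \eqref{f}.
\end{Thm}
\begin{proof}
Take $v\equiv1$. Since $\cL_bu=0$ and $\cL_bv=-\delta\le0$, the calculation in Lemma \ref{l:voc} gives $\cL_bw\le-\psi$ and $w'=Pu'\ge0$. We may shorten a jump of $D$ at $\tau$ so that $X_\tau=0$ on $\{\tau<\infty\}$, as this changes neither of the quantities to be estimated. Then \eqref{ito} holds with $m\equiv b$ and the additional terms
\[
-\int_0^Se^{-\delta s}w'(X_s)\md D^{\mathrm c}_s+\sum_{0<s\le S}e^{-\delta s}\big(w(X_s)-w(X_{s-})\big)
\]
on the right, where $D^{\mathrm c}$ is the continuous part of $D$. Both terms are non-positive, because $w$ is non-decreasing. The rest of the proof of Theorem \ref{t:main} is unchanged.
\end{proof}

One may equally stop at $\inf\{t\ge0:X_t=0\}$, as in \cite{ek}, with $\psi:=0$ on $(-\infty,0)$. Indeed, $X$ has no upward jumps, so it is negative between the two stopping times.

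\end{document}
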